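# Equilibrium in Labor Markets with Few Firms and Many Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted labor markets of Meir and Tennenholtz, a firm's output is a concave function of the total weight of its workers. Two firms always have a pure subgame perfect equilibrium (PSPE), and experiments with three firms and a few workers almost always found one. We ask what happens as the workforce grows.

We fix $k\ge3$ firms with smooth, strictly concave production functions that scale with the market, and with positive market shares. We draw $n$ real weights independently from a Lipschitz density on a compact interval of positive numbers. The shares and the density determine a sequence of $k-1$ entropies. If this sequence decreases somewhere, as it does for identical firms, the probability that a PSPE exists tends to zero. If it is strictly increasing, the probability tends to the fraction of the slope of aggregate labor demand that is due to the two largest firms. For power production functions with a common exponent, this fraction is *the combined market share of the two largest firms*. Only a null set of share vectors is left undecided. In all cases, the probability of a PSPE with salaries proportional to weights tends to zero.

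## 1 Introduction

A *weighted labor market* consists of firms and indivisible workers. Each worker has a weight, such as her productivity, and each firm has decreasing returns in the total weight it employs. Firms post salaries and workers accept the best offer. The pure subgame perfect equilibria of this game correspond to the Walrasian equilibria of the market.

Meir and Tennenholtz [13] proved that two firms always have an equilibrium, although their valuations need not be gross substitutes in the sense of Kelso and Crawford [11]. For three firms they gave a counterexample, along with evidence that such examples are rare. Among roughly 6000 random markets with identical firms, at most 14 workers and small integer weights, they found an equilibrium in all but four.

One might expect more workers to help, since labor then becomes nearly divisible. This suggests a question: with the firms fixed and the workforce growing, what is the limiting probability of an equilibrium?

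Consider three firms that produce $A_i\sqrt{x}$ from total weight $x$, with real weights drawn uniformly from $[0.9,1.1]$. If the $A_i$ give market shares of $20\%$, $40\%$ and $40\%$, we prove that the limit is exactly $0.8$. If the shares are $25\%$, $37.5\%$ and $37.5\%$, or if they are equal, the limit is $0$.

The reason is that firms differ in how finely they can adjust their workforce. A firm with $e^{nh}$ suitable sets of workers can hit a target weight to within about $e^{-nh}$. When firm sizes are far apart, each firm sees the larger firms as buyers of divisible labor. Each of the $k-2$ smallest firms must then avoid a jump in its own demand, and the two largest firms can always divide the rest. The probabilities of these events multiply and telescope. When sizes are too close for such a hierarchy, lotteries over workers beat every partition, and no equilibrium exists.

### 1.1 Structure of the paper

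Section 2 defines the model and the entropies. Section 3 gives the properties of random weights that we need. Section 4 states and proves the main result, Theorem 4.1. Section 5 summarizes the results in Table 1 and discusses related work. Proofs omitted from the text appear in Appendix A.

## 2 Preliminaries

The workers are $N=\{1,\dots,n\}$ and the firms are $K=\{1,\dots,k\}$, with $k$ fixed. For a vector $z$ and an index set $S$, write $z(S)=\sum_{j\in S}z_j$. The weights $w_j$ are independent with law $\mu$. This law has mean $1$ and a Lipschitz density $f$ on $[a,b]$, where $0<a<b<\infty$. A *sum of* $R\subseteq N$ is a number $w(S)$ with $S\subseteq R$.

### 2.1 Value functions

Firm $i$ obtains $v_i(w(S))$ from the set $S$, where $v_i(x)=n\,u_i(x/n)$. Each $u_i$ is fixed, continuous on $[0,\infty)$ with $u_i(0)=0$, and $C^2$ on $(0,\infty)$ with $u_i'>0$ and $u_i''<0$.

We assume that every firm would be active if labor were divisible. That is, there are *shares* $\alpha_i>0$ with $\sum_i\alpha_i=1$ and $u_1'(\alpha_1)=\dots=u_k'(\alpha_k)$. Number the firms so that $\alpha_1\le\dots\le\alpha_k$. The *demand slope* of firm $i$ is
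$$s_i=1/|u_i''(\alpha_i)|.$$

For nonempty $T\subseteq K$, let $V_T(X)$ be the maximum of $\sum_{i\in T}v_i(x_i)$ over reals $x_i\ge0$ that sum to $X$. We call the maximizers *ideal loads*. The function $V_T$ is strictly concave and differentiable for $X>0$.

For $X=n\alpha(T)+o(n)$, the implicit function theorem shows that the ideal loads satisfy
$$x_i=n\alpha_i+o(n),\quad v_i'(x_i)=V_T'(X),\quad \frac{dx_i}{dX}=\frac{s_i}{s(T)}+o(1),\quad V_T''(X)=-\frac{1+o(1)}{n\,s(T)}. \tag{1}$$
Put $K_i=\{i,\dots,k\}$ and $V_i=V_{K_i}$.

Let $\kappa_i(x,x')=(v_i(x')-v_i(x))/(x'-x)$, with $\kappa_i(x,x)=v_i'(x)$. This chord slope decreases in each argument. When both arguments are $n\alpha_i+o(n)$, its partial derivatives are of order $-1/n$.

### 2.2 Equilibrium concepts

We use the Walrasian form of a PSPE [13, Section 2]. It is a partition $(S_1,\dots,S_k)$ of $N$ with salaries $p\in\mathbb R^N$ such that each $S_i$ maximizes $v_i(w(S))-p(S)$ over $S\subseteq N$. No worker is idle, because values are strictly increasing. A PSPE is *proportional* if $p=\delta w$ for some unit wage $\delta$.

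The next lemma is the easy direction of the linear programming criterion of Bikhchandani and Mamer [3].

**Lemma 2.1.** *Take a PSPE and $T\subseteq K$. Give the firms in $T$ random sets of workers that use each worker of $\bigcup_{i\in T}S_i$ with total probability $1$, and use no other worker. Their total expected value is at most $\sum_{i\in T}v_i(w(S_i))$.*

*Proof.* No firm's expected profit exceeds its equilibrium profit. Sum over $T$, and the salaries cancel. ∎

### 2.3 Profiles and entropy

A *profile* is a measurable function $\pi:[a,b]\to[0,1]$, identified up to $\mu$-null sets. It describes the fraction of workers of each weight that is hired. Its load is $\langle\pi\rangle=\int x\pi(x)\,d\mu$.

Let $H(y)=-y\ln y-(1-y)\ln(1-y)$. The entropy of hiring $\pi$ from a pool $\rho\ge\pi$ is
$$h(\pi\mid\rho)=\int\rho\,H(\pi/\rho)\,d\mu .$$
It is strictly concave in $\pi$. It is nondecreasing in $\rho$, and increases strictly if $\rho$ increases on a set of positive measure where $\pi>0$.

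For $0<\alpha<\langle\rho\rangle$, let $\eta(\alpha\mid\rho)$ be the maximum of $h(\pi\mid\rho)$ subject to $\langle\pi\rangle=\alpha$. The unique maximizer has the form $\rho(x)/(1+e^{\lambda x})$. The function $\eta(\cdot\mid\rho)$ is concave and symmetric about $\langle\rho\rangle/2$.

**Definition 1.** Let $\rho_1=1$. For $i=1,\dots,k-1$, let
$$h_i=\eta(\alpha_i\mid\rho_i),$$
let $\pi_i^*$ be the maximizer, and let $\rho_{i+1}=\rho_i-\pi_i^*$. Finally, let $\pi_k^*=\rho_k$.

Thus the firms hire from smallest to largest, and $h_i$ measures how much choice firm $i$ has at its turn. All these profiles are continuous and positive.

We need two more quantities. If $\pi_1+\dots+\pi_d=1$, put $\mathrm{Ent}(\pi)=-\sum_i\int\pi_i\ln\pi_i\,d\mu$. The chain rule gives
$$\mathrm{Ent}(\pi)=\sum_{i<d}h(\pi_i\mid\pi_i+\dots+\pi_d). \tag{2}$$
If $|T|\ge2$ and $\langle\rho\rangle=\alpha(T)$, a *split* of $\rho$ is a decomposition $\rho=\sum_{i\in T}\pi_i$ with $\langle\pi_i\rangle=\alpha_i$. Define
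$$r(T,\rho)=\sup_{\text{splits}}\ \min_{i\in T}h(\pi_i\mid\rho).$$
This is positive, as the proportional split $\pi_i=\rho\alpha_i/\alpha(T)$ shows.

## 3 Properties of random markets

Along a sequence of markets, a vector $z\in[0,1]^N$ *has profile* $\rho$ if $\frac1n\sum_jz_j\delta_{w_j}$ converges weakly to $\rho\mu$. Here $\delta_{w_j}$ is a point mass. Sets are identified with their indicator vectors.

**Proposition 3.1.** *There are sets $\Omega_n$ of weight vectors, with $\Pr(\Omega_n)\to1$, such that the following hold along every sequence of markets taken from these sets.*

*(a) Distinct subsets have distinct weights, and $N$ has profile $1$.*

*(b) (Rounding.) Let $h>0$. If $y\in[0,1]^N$ satisfies $\sum_jH(y_j)\ge nh-o(n)$, then $y$ is a convex combination of sets $S$ with $|w(S)-w\cdot y|\le e^{-nh+o(n)}$.*

*(c) (Counting.) Let $T_1,\dots,T_d$ partition $K$ into nonempty groups. Let $S_1,\dots,S_d$ partition $N$, with profiles $\pi_i$ such that $\langle\pi_i\rangle=\alpha(T_i)$. Then $m_i=V_{T_i}'(w(S_i))$ satisfy*
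$$\prod_{i<d}|m_i-m_d|\ge e^{-n\,\mathrm{Ent}(\pi)-o(n)}.$$

We call markets in $\Omega_n$ *regular*. A statement about regular markets refers to an arbitrary sequence of them with $n\to\infty$, and to arbitrary choices of the sets involved. Its error terms are therefore uniform. By (a) and weak compactness, every sequence of sets has a subsequence with a profile.

**Lemma 3.2 (Gaps).** *In regular markets, let $R$ have profile $\rho$ and let $0<\alpha<\langle\rho\rangle$. Consecutive sums of $R$ of size $n\alpha+o(n)$ differ by at most $e^{-n\eta(\alpha\mid\rho)+o(n)}$, and every $x=n\alpha+o(n)$ is this close to a sum.*

*Proof.* Put $y_j=1/(1+e^{\lambda w_j})$ on $R$ and $y_j=0$ elsewhere, with $\lambda$ chosen so that $w\cdot y=x$. Then $\lambda$ converges to the multiplier that defines $\eta(\alpha\mid\rho)$, so $\sum_jH(y_j)=n\eta(\alpha\mid\rho)+o(n)$. Apply rounding. The sets it produces lie in $R$. ∎

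**Lemma 3.3 (Lotteries).** *In regular markets, let $|T|\ge2$ and let $z$ have a profile $\rho$ with $\langle\rho\rangle=\alpha(T)$. The firms in $T$ can be given random sets that use each worker $j$ with total probability $z_j$ and have total expected value at least*
$$V_T(w\cdot z)-e^{-2n\,r(T,\rho)+o(n)}.$$

## 4 Weighted games with many workers

**Theorem 4.1.** *Let $k\ge3$, under the assumptions of Section 2.*

*(a) If $h_1<h_2<\dots<h_{k-1}$, then*
$$\lim_{n\to\infty}\Pr(\text{a PSPE exists})=\frac{s_{k-1}+s_k}{s_1+\dots+s_k}.$$

*(b) If $h_i>h_{i+1}$ for some $i\le k-2$, then this probability tends to $0$.*

*(c) In all cases, the probability that a proportional PSPE exists tends to $0$.*

**Corollary 4.2.** *If $k\ge3$ and the firms are identical, the probability of a PSPE tends to $0$. If $u_i(x)=A_ix^\gamma$ with a common $\gamma\in(0,1)$, the limit in case (a) is $\alpha_{k-1}+\alpha_k$.*

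*Proof.* If $\alpha_1=\alpha_2$, then $h_2=h(\pi_2^*\mid\rho_2)<h(\pi_2^*\mid1)\le h_1$. For power functions, $s_i=\alpha_i/((1-\gamma)u_i'(\alpha_i))$, and the denominator does not depend on $i$. ∎

Case (a) occurs for every $k$ and $\mu$. Indeed, Jensen's inequality gives $h_i\le H(\alpha_i/a)$ when $\alpha_i\le a/2$, while proportional hiring gives $h_i\ge\langle\rho_i\rangle H(\alpha_i/\langle\rho_i\rangle)/b$. So (a) applies when each of $\alpha_1,\dots,\alpha_{k-2}$ is small enough relative to the next share.

**Example 4.3.** Let $k=3$, $\alpha_2=\alpha_3$ and $[a,b]=[0.9,1.1]$. Measuring entropy in bits, we have $h_2=1-\int\pi_1^*\,d\mu$.

- If $\alpha_1=0.2$, then $\int\pi_1^*\,d\mu\le2/9$. Hence $h_1\le H(2/9)<0.77<7/9\le h_2$.
- If $\alpha_1=0.25$, then $h_1\ge H(1/4)>0.81$, while $h_2\le1-0.25/1.1<0.78$.

These are the markets in the introduction.

### 4.1 The case of two firms

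We need the two-firm theorem of [13] with control over the wage. We include a proof because our weights are real.

**Lemma 4.4.** *Let $X=w(R)$, and let $x$ maximize $v_{k-1}(x)+v_k(X-x)$ over the sums of $R$. Suppose that its neighboring sums are $x^-<x<x^+$. There is a unit wage $\delta\in[\kappa_{k-1}(x,x^+),\kappa_{k-1}(x^-,x)]$ at which $x$ and $X-x$ are optimal for firms $k-1$ and $k$, respectively, among the sums of $R$.*

*Proof.* By concavity, firm $k-1$ accepts every $\delta$ in the stated interval. The sums are symmetric about $X/2$, so firm $k$ accepts every
$$\delta\in[\kappa_k(X-x,X-x^-),\ \kappa_k(X-x^+,X-x)].$$
Comparing $x$ with $x^+$ and $x^-$ shows that the left end of each interval is at most the right end of the other. Hence the intervals meet. ∎

### 4.2 More than two firms

**Proposition 4.5.** *Suppose that a sequence of regular markets has PSPEs $(S_1,\dots,S_k)$. Then $h_1\le\dots\le h_{k-1}$, and each $S_i$ has profile $\pi_i^*$. Moreover, for $i\le k-1$:*

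1. *$r(K_i,\rho_i)=h_i$.*
2. *The marginal products $m_l=v_l'(w(S_l))$, $l\in K_i$, span an interval of length $e^{-nh_i+o(n)}$.*
3. *$w(S_i)$ is within $e^{-nh_i+o(n)}$ of its ideal load when $K_i$ divides $w(S_i\cup\dots\cup S_k)$.*

*Proof.* A PSPE maximizes welfare, and some partition has all loads within $O(1)$ of $\alpha_iw(N)$. Strict concavity therefore gives $w(S_i)=n\alpha_i+o(n)$. Pass to a subsequence on which the $S_i$ have profiles $\pi_i$, and write $\pi_T=\sum_{i\in T}\pi_i$.

By Lemmas 2.1 and 3.3, any group $T$ with $|T|\ge 2$ falls short of its divisible optimum by at most $e^{-2nr(T,\pi_T)+o(n)}$. The second derivatives are of order $-1/n$, so
$$\text{each load in }T\text{ is within }e^{-nr(T,\pi_T)+o(n)}\text{ of its ideal value.} \tag{3}$$

*Step 1: the two bounds meet.* Put $T_1=K$. For $l<k$, choose $i_l\in T_l$ to minimize $h(\pi_i\mid\pi_{T_l})$, call the minimum $g_l$, and put $T_{l+1}=T_l\setminus\{i_l\}$. By (2), $\mathrm{Ent}(\pi)=\sum_lg_l$.

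Let $D_l$ be the length of the interval spanned by the $m_i$, $i\in T_l$. On a further subsequence, $-\frac1n\ln D_l$ has a limit $e_l\in[0,\infty]$. The $e_l$ are nondecreasing, and (3) gives
$$e_l\ge r(T_l,\pi_{T_l})\ge g_l.$$
Counting, with the firms in the order just chosen, gives $\sum_le_l\le\sum_lg_l$. Hence
$$e_l=r(T_l,\pi_{T_l})=g_l\ \text{ for all }l,\qquad g_1\le\dots\le g_{k-1}. \tag{4}$$

*Step 2: the minimizer is unique.* Fix $l\le k-2$, and write $i=i_l$ and $\rho=\pi_{T_l}$. Let $B$ be the set of firms in $T_l$ that attain the minimum $g_l$. For $i'\in B\setminus\{i\}$,
$$g_l=h(\pi_{i'}\mid\rho)\ge h(\pi_{i'}\mid\rho-\pi_i)\ge g_{l+1}\ge g_l.$$
Equality forces $\pi_i\pi_{i'}=0$ almost everywhere. So if $|B|\ge2$, each firm in $B$ has a profile that vanishes on a set of positive $\rho\mu$-measure.

Now mix the split with the proportional split, giving the latter weight $t$. Each firm in $B$ gains at least $ct\ln(1/t)-O(t)$ in entropy, for some $c>0$. The other firms lose at most $O(t)$. For small $t$, all entropies exceed $g_l$, contrary to (4). Thus $B=\{i\}$.

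*Step 3: the minimizer is the smallest firm.* If $g_l<\eta(\alpha_i\mid\rho)$, mix slightly with a split that gives firm $i$ its entropy maximizer. Again all entropies exceed $g_l$. Therefore $\pi_i$ is that maximizer, and for every other $i'\in T_l$,
$$\eta(\alpha_i\mid\rho)=g_l<h(\pi_{i'}\mid\rho)\le\eta(\alpha_{i'}\mid\rho).$$
Since $\alpha_i\le\langle\rho\rangle-\alpha_{i'}$, concavity and symmetry of $\eta$ force $\alpha_i<\alpha_{i'}$.

By induction, $i_l=l$, $\pi_l=\pi_l^*$ and $g_l=h_l$ for $l\le k-2$. The last two firms have equal entropies in every split of $\rho_{k-1}$. Thus $r(K_{k-1},\rho_{k-1})=h_{k-1}$, and (4) identifies their profiles too. All claims now follow from (3) and (4). ∎

*Proof of Theorem 4.1(b) and (c).* Part (b) is immediate.

For (c), suppose that a sequence of regular markets has PSPEs with $p=\delta w$. For $i\in\{k-1,k\}$, the wage $\delta$ lies between the chord slopes from $w(S_i)$ to the neighboring sums of $N$. By Lemma 3.2,
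$$|m_i-\delta|\le e^{-n\eta(\alpha_i\mid1)+o(n)}.$$
But $k\ge3$ gives $\eta(\alpha_i\mid1)\ge h(\pi_i^*\mid1)>h(\pi_i^*\mid\rho_{k-1})=h_{k-1}$. This contradicts $|m_{k-1}-m_k|=e^{-nh_{k-1}+o(n)}$. ∎

### 4.3 Firms of separated sizes

For the rest of this section, assume that $h_{i+1}-h_i\ge10\varepsilon$ for all $i\le k-2$, with $\varepsilon>0$ fixed.

**Definition 2.** A *chain* of length $i\le k-2$ is a list of disjoint sets $S_1,\dots,S_i$ that do not exhaust $N$. Put $R_1=N$ and $R_{l+1}=R_l\setminus S_l$. Let $t_l$ be the ideal load of firm $l$ when $K_l$ divides $w(R_l)$, and let $\delta_l=V_{l+1}'(w(R_{l+1}))$. The chain is

- *tight* if $|w(S_l)-t_l|\le e^{-nh_l+o(n)}$ for all $l\le i$;
- *supported* if $S_l$ maximizes $v_l(w(S))-\delta_lw(S)$ over $S\subseteq R_l$, for all $l\le i$.

Here $\delta_l$ is the wage at which the larger firms would absorb the remaining labor if it were divisible.

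**Lemma 4.6.** *In regular markets, the sets of a tight chain have profiles $\pi_l^*$. Supported chains are tight. In any market with distinct subset sums, there is at most one supported chain of each length.*

*Proof.* We use induction on the length $i$. In a tight chain, (1) shows that $v_l'(w(S_l))$ and $\delta_l$ are within $e^{-nh_l+o(n)}$ of $V_l'(w(R_l))$, which equals $\delta_{l-1}$ for $l\ge2$. As the $h_l$ increase,
$$|v_l'(w(S_l))-\delta_i|\le e^{-nh_l+o(n)}\quad(l\le i),\qquad|\delta_l-\delta_i|\le e^{-nh_{l+1}+o(n)}\quad(l<i). \tag{5}$$
Let $\pi$ be a subsequential profile of $S_i$, so that $\langle\pi\rangle=\alpha_i$. Apply counting to $(S_1,\dots,S_i,R_{i+1})$. By (2) and (5),
$$h_1+\dots+h_i\le h_1+\dots+h_{i-1}+h(\pi\mid\rho_i).$$
Hence $\pi=\pi_i^*$.

Next, $V_{i+1}$ lies strictly below its tangent line except at the point of tangency. So in a supported chain, $w(S_i)$ is the unique maximizer of $v_i(x)+V_{i+1}(w(R_i)-x)$ over the sums of $R_i$. This gives uniqueness. The function is concave with its maximum at $t_i$, so $w(S_i)$ is a sum adjacent to $t_i$. Lemma 3.2 now gives tightness. ∎

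**Lemma 4.7 (Margins).** *Fix the $o(n)$ term in the definition of tightness, and put $\zeta_l=e^{-n(h_l+\varepsilon)}$. With probability tending to $1$, every tight chain satisfies*
$$|w(S')-w(S_l)|\ge\zeta_l,\qquad|\kappa_l(w(S_l),w(S'))-\delta_l|\ge\zeta_l$$
*for each of its sets $S_l$ and every other $S'\subseteq R_l$.*

Supported chains and chains taken from a PSPE are tight with a uniform $o(n)$ term, by Lemma 4.6 and Proposition 4.5. Call a regular market *generic* if it satisfies Lemma 4.7 with this term.

**Proposition 4.8.** *For large $n$, a generic market has a PSPE if and only if it has a supported chain of length $k-2$.*

*Proof.* **Sufficiency.** Divide $R_{k-1}$ into $S_{k-1}$ and $S_k$ by Lemma 4.4, and let $\delta$ be the resulting wage. By Lemma 3.2, $w(S_{k-1})$ and its neighboring sums are within $e^{-nh_{k-1}+o(n)}$ of the ideal load. Hence $|\delta-\delta_{k-2}|\le e^{-nh_{k-1}+o(n)}$.

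In this part of the proof, put $h_k=h_{k-1}$ and $R_k=R_{k-1}$. At the unit wage $\delta$, two facts hold.

- A firm $i\le k-2$ loses at least $\zeta_i^2/2$ by switching to another subset of $R_i$. This follows from support and Lemma 4.7, since (5) gives $|\delta-\delta_i|=o(\zeta_i)$.
- No firm $i$ gains more than $e^{-2nh_i+o(n)}$ by switching to any subset of $N$. This follows from concavity and (1), since $|v_i'(w(S_i))-\delta|\le e^{-nh_i+o(n)}$.

Now add a premium to the salaries at the smaller firms:
$$p_j=\delta w_j+\xi_i\ \ (j\in S_i),\qquad\xi_i=e^{-n(h_i+h_{i+1})}\ \ (i\le k-2),\qquad\xi_{k-1}=\xi_k=0.$$

Suppose that firm $i$ deviates within $R_i$. If $i\ge k-1$, it cannot gain, by Lemma 4.4. If $i\le k-2$, it saves at most $n\xi_i=o(\zeta_i^2)$ in premiums, so it loses overall.

Suppose instead that it hires a worker outside $R_i$. That worker's premium is at least $e^{-n(2h_i-10\varepsilon)}$. This exceeds the firm's largest possible gain, $n\xi_i+e^{-2nh_i+o(n)}$. So we have a PSPE.

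**Necessity.** Take a PSPE, and suppose that support fails at some $i\le k-2$. Put $x=w(S_i)$. By concavity, a neighboring sum $x'=w(S')$ of $R_i$ is more profitable at the wage $\delta_i$. Lemmas 3.2 and 4.7 give
$$|x'-x|\le e^{-nh_i+o(n)},\qquad v_i(x')-v_i(x)-\delta_i(x'-x)\ge\zeta_i^2.$$

Give firm $i$ the set $S'$ with probability $\beta=e^{-3\varepsilon n}$, and $S_i$ otherwise. The remaining pool is $z=1_{R_i}-(1-\beta)1_{S_i}-\beta1_{S'}$, which has profile $\rho_{i+1}$. Distribute it to $K_{i+1}$ by Lemma 3.3, recalling that $r(K_{i+1},\rho_{i+1})=h_{i+1}$.

By (1), the total expected value exceeds $v_i(x)+V_{i+1}(w(R_{i+1}))$ by at least
$$\beta\zeta_i^2-\beta^2(x'-x)^2-e^{-2nh_{i+1}+o(n)}.$$
The first term equals $e^{-n(2h_i+5\varepsilon)}$, and the other two are at most $e^{-n(2h_i+6\varepsilon)+o(n)}$. So the excess is positive, contrary to Lemma 2.1. ∎

### 4.4 The probability of equilibrium

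Let $E_i$ be the event that a supported chain of length $i$ exists. The event $E_0$ is certain.

**Proposition 4.9.** *For $1\le i\le k-2$,*
$$\Pr(E_i)=\frac{s(K_{i+1})}{s(K_i)}\Pr(E_{i-1})+o(1).$$

*Proof.* We move the weights so that the supply of labor changes, while the sums relevant to firm $i$ stay almost fixed.

*The motion.* Since $\alpha_i<\langle\rho_i\rangle/2$, the ratio $\pi_i^*/\rho_i=1/(1+e^{\lambda x})$ has $\lambda\ne0$. Hence there is a smooth $\varphi$, compactly supported in $(a,b)$, with
$$\int\varphi\,\pi_i^*\,d\mu=0,\qquad\int\varphi\,\rho_i\,d\mu=1.$$
By Lemmas 3.2 and 4.6, we can choose a deterministic $L=e^{-nh_i+o(n)}$ such that, in regular markets in $E_{i-1}$, the gaps between sums of $R_i$ within distance $1$ of $t_i$ are $o(L)$. Put
$$w_j^\tau=w_j+\tau\varphi(w_j)/n,\qquad0\le\tau\le L.$$
Since $f$ is Lipschitz, the law of each weight changes by $O(L/n)$ in total variation. So the laws of $w^\tau$ and $w$ differ by $o(1)$, uniformly in $\tau$.

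Fix a generic $w\in E_{i-1}$ and its chain. Every subset sum moves at speed $O(1)$, and $L=o(\zeta_l)$ for $l<i$. By Lemma 4.7, the chain remains supported throughout the motion. Except at finitely many times, subset sums are distinct, and then $w^\tau\in E_i$ exactly when this chain has a supported extension.

*A convex problem.* Let $X(\tau)=w^\tau(R_i)$. Let $\hat v_\tau$ interpolate $v_i$ linearly between consecutive sums of $R_i$ at time $\tau$, and let $x(\tau)$ maximize
$$\hat v_\tau(x)+V_{i+1}(X(\tau)-x).$$
The maximizer is unique and continuous in $\tau$. The first-order conditions show that it lies between the two sums adjacent to $t_i(\tau)$. They also show that a supported extension exists if and only if $x(\tau)$ is itself a sum.

*Its total displacement.* Consider a subset of $R_i$ whose weight comes within $O(L)$ of $t_i(0)$ at some time. It was within $O(L)$ at time $0$, so it extends the chain to a tight chain. By Lemma 4.6 it has profile $\pi_i^*$, and so its weight moves at speed $o(1)$. In particular, the gaps around $t_i(\tau)$ remain $o(L)$.

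Meanwhile $X'(\tau)=1+o(1)$, so $t_i'(\tau)=s_i/s(K_i)+o(1)$ by (1). Therefore
$$x(L)-x(0)=\Big(\frac{s_i}{s(K_i)}+o(1)\Big)L. \tag{6}$$

*Its speed.* At each time, $x(\tau)$ is either one of these slowly moving sums, or solves
$$V_{i+1}'(X(\tau)-x)=\kappa_i(x^-(\tau),x^+(\tau)) \tag{7}$$
for two of them. It is thus a continuous selection from finitely many $C^1$ functions. So it is Lipschitz, and almost everywhere its derivative equals that of any of these functions with which it coincides.

When $x(\tau)$ is a sum, this derivative is $o(1)$. Otherwise, the right side of (7) changes at rate $o(1/n)$, while $V_{i+1}''$ is of order $-1/n$. In that case $x'(\tau)=X'(\tau)+o(1)=1+o(1)$.

By (6), the fraction of time without a supported extension is $s_i/s(K_i)+o(1)$.

*Averaging.* Choose $\tau$ uniformly in $[0,L]$, independently of $w$. We have shown that $\Pr(w\in E_{i-1},\,w^\tau\notin E_{i-1})=o(1)$. The two laws differ by $o(1)$, so also $\Pr(w\notin E_{i-1},\,w^\tau\in E_{i-1})=o(1)$. Since $E_i\subseteq E_{i-1}$,
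$$\Pr(E_i)=\Pr(w\in E_{i-1},\,w^\tau\in E_i)+o(1)=\Big(1-\frac{s_i}{s(K_i)}\Big)\Pr(E_{i-1})+o(1).\qquad∎$$

*Proof of Theorem 4.1(a).* By Propositions 4.8 and 4.9, the limit is
$$\prod_{i=1}^{k-2}\frac{s(K_{i+1})}{s(K_i)}=\frac{s_{k-1}+s_k}{s_1+\dots+s_k}.\qquad∎$$

## 5 Discussion

With three or more firms, a large workforce with continuously distributed weights does not make equilibrium almost certain. Apart from borderline cases, the outcome depends on whether the firms are far enough apart in size. When they are, the equilibria we construct pay a small premium at the smaller firms. By Theorem 4.1(c), some departure from proportional salaries is necessary with high probability.

| Firms | PSPE | Proportional PSPE |
|---|---|---|
| $k=2$ | $1$ ([13]) | $1$ ([13]) |
| $k\ge3$, entropies strictly increasing | $(s_{k-1}+s_k)/s(K)$ | $0$ |
| $k\ge3$, a decrease (e.g. identical firms) | $0$ | $0$ |
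| $k\ge3$, a tie and no decrease | open | $0$ |

*Table 1: Limiting probabilities of existence, under the assumptions of Section 2.*

**Related work and implications.** The model, the two-firm theorem and the study of random instances are due to Meir and Tennenholtz [13]. Our result does not conflict with their experiments, which used few workers and integer weights between 2 and 15. It shows that the pattern they observed does not persist for many workers with finely graded weights.

Existence theorems for indivisible goods usually restrict the valuations [2, 9, 11] or assume a continuum of buyers [1]. The closest probabilistic result we know is by Hübner [10]. He bounds the probability of equilibrium from below in markets that mix convex and nonconvex agents with independent, identically distributed convex hulls. In his one-good example, it equals the fraction of convex suppliers. Our test at a single level has the same geometry: supply must miss the jumps of a demand curve. In our markets, however, every firm is nonconvex, and all randomness is in the workers. The entropies determine whether larger firms can act as convex ones, and we obtain exact limits.

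Random number partitioning has been studied for two parts [4] and for several [6, 15]. Poisson statistics for linear random energies appear in [7], among others. These works concern the accuracy and distribution of sums, rather than supporting prices. We do not use Poisson convergence.

Three tools in the appendix have earlier sources. Growing a set of approximable targets one weight at a time is Lueker's idea [12]. The bound on the number of cube vertices in a subspace is Odlyzko's [14]. Repairing a fractional solution with random subset sums goes back to Dyer and Frieze [8]; see also [5]. Our rounding statement preserves every marginal exactly, and holds for all fractional vectors at once with the entropy as its exponent.

**Possible extensions.** We leave ties open. They form a null set of share vectors, because $h_i-h_{i+1}$ is real analytic on the open simplex and is not identically zero. We also give no rates of convergence. Finally, it would be interesting to find how many digits integer weights need before the limits in Table 1 take over.

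## Appendix A: Proofs

We use the following fact twice. Suppose that independent variables have densities at most $C$. Then any $d$ linearly independent integer combinations of them have joint density at most $C^d$. To see this, choose a nonsingular $d\times d$ minor and condition on the other variables. The determinant has absolute value at least $1$.

### A.1 Rounding

**Lemma A.1.** *Fix $\gamma>0$. Let $Z\subseteq N$ have at least $\gamma n$ elements, and let $\mathcal F$ be a nonempty family of subsets of $N\setminus Z$, both chosen independently of $w$. With probability $1-e^{-\omega(n)}$, uniformly in these choices, there is an interval of length $2b$ in which every point is within $1/|\mathcal F|$ of some $w(F\cup Z')$, with $F\in\mathcal F$ and $Z'\subseteq Z$.*

*Proof.* Put $\ell=e^{-n^{2/3}}/|\mathcal F|$ and $A=\bigcup_{F\in\mathcal F}[w(F),w(F)+\ell]$. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

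*Step 1: $A$ is not too small.* Let $d=\lceil\sqrt n\rceil$. An affine subspace of dimension $d$ contains at most $2^d$ vertices of the cube, since some $d$ coordinates determine its points. So if a point lies in more than $2^d$ of the intervals, then $d+1$ affinely independent members of $\mathcal F$ have weights within $\ell$ of each other. This has probability at most
$$|\mathcal F|^{d+1}(2\ell\|f\|_\infty)^d\le2^n\big(2\|f\|_\infty e^{-n^{2/3}}\big)^d=e^{-\omega(n)}.$$
Otherwise, $|A|\ge2^{-d}|\mathcal F|\ell\ge e^{-2n^{2/3}}$.

*Step 2: $A$ grows until it nearly fills an interval.* Reveal half the weights in $Z$ one at a time, each time replacing $A$ by $A\cup(A+w_j)$. Call $A$ *full* if it covers some interval of length $3b$ up to measure $n^{-1/10}$. By Plancherel's identity,
$$D(t):=|(A+t)\setminus A|=\frac1{2\pi}\int|\widehat{1_A}(\xi)|^2(1-\cos\xi t)\,d\xi.$$

Let $P=\{t\in[a,b]:D(t)\le n^{-1/4}|A|\}$, and suppose that $|P|\ge p:=n^{-1/20}$. The set of $t\in[a,b]$ for which $\xi t$ is within $s$ of $2\pi\mathbb Z$ has measure $O(s/\min(1,|\xi|))$. Take $s$ to be a small multiple of $p\min(1,|\xi|)$. It follows that the average of $1-\cos\xi t$ over $P$ is at least $cp^2\min(1,\xi^2)$, for some $c>0$.

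For $0\le t\le3b$ we also have $1-\cos\xi t=O(\min(1,\xi^2))$. Hence $D(t)=O(n^{-3/20}|A|)$ throughout this range. Since
$$\int_0^{3b}D(t)\,dt=\int_A\big|[x,x+3b]\setminus A\big|\,dx,$$
the set $A$ is full.

Thus, while $A$ is not full, each step multiplies $|A|$ by at least $1+n^{-1/4}$, except with conditional probability at most $\|f\|_\infty p$. As $|A|\le bn+1$, only $O(n^{11/12})$ steps can succeed. If $A$ never becomes full, at least $\gamma n/3$ steps fail. This has probability at most $2^n(\|f\|_\infty p)^{\gamma n/3}=e^{-\omega(n)}$.

*Step 3: covering every point.* Let $[z,z+3b]$ be the nearly filled interval. For $x\in[z+b,z+3b]$ and an unrevealed $j\in Z$, we have $x-w_j\notin A$ with probability at most $\|f\|_\infty n^{-1/10}$. The probability that this happens for all such $j$ is $e^{-\omega(n)}$.

Take a union bound over a grid of mesh $\ell$, which has $e^{O(n)}$ points. Every point of $[z+b,z+3b]$ is then within $2\ell\le1/|\mathcal F|$ of a sum of the required form. ∎

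**Lemma A.2.** *Fix $\varepsilon>0$. With probability tending to $1$, the following holds for all $h\ge0$ and $y\in[0,1]^N$. If $\sum_jH(y_j)\ge(h+\varepsilon)n$, then $y$ is a convex combination of sets $S$ with $|w(S)-w\cdot y|\le e^{-hn}$.*

*Proof.* Choose $\theta\in(0,1/2)$ with $H(\theta)\le\varepsilon/4$. Put $m=\lfloor\varepsilon n/8\rfloor$ and $c=\theta a/(2b)$. Choose $\gamma>0$ and an integer $M$ with $\gamma+2/M\le c\varepsilon/32$.

Consider all pairs $(Z,\mathcal F)$ in which $|Z|=\lceil\gamma n\rceil$ and $\mathcal F$ prescribes how many workers to take from each of at most $M^2$ disjoint classes outside $Z$. There are $e^{O(n)}$ such pairs. So we may assume that the conclusion of Lemma A.1 holds for all of them.

By the separating hyperplane theorem, it suffices to find, for each $q\in\mathbb R^N$, a set $S$ of the required weight with $q(S)\le q\cdot y$.

Let $J=\{j:\theta\le y_j\le1-\theta\}$. Then $\sum_JH(y_j)\ge(h+3\varepsilon/4)n$, so $|J|\ge\varepsilon n$. Write $q=\delta w+g$, where $\delta$ is a median of the ratios $q_j/w_j$ on $J$. Put $x^*=w\cdot y-\frac12e^{-hn}$ if $\delta\ge0$, and $x^*=w\cdot y+\frac12e^{-hn}$ otherwise. It is enough to obtain
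$$|w(S)-x^*|\le\tfrac12e^{-hn},\qquad g(S)\le g\cdot y. \tag{8}$$

Let $B^+$ and $B^-$ be disjoint sets of $m$ workers of $J$ with the largest and smallest $g_j$, respectively. Put $J'=J\setminus(B^+\cup B^-)$, $U=N\setminus J'$ and $G=\max_{J'}|g_j|$. Then $g\ge0$ on $B^+$ and $g\le0$ on $B^-$. On at least one of these two sets, $|g|\ge G$ throughout.

*Coarse adjustment.* We claim that for every $|\Delta|\le cbm$, some $U'\subseteq U$ satisfies
$$\Big|w(U')-\sum_Uw_jy_j-\Delta\Big|\le b,\qquad g(U')\le\sum_Ug_jy_j-cmG. \tag{9}$$
Choose $d^\pm\in[\theta am/2,\theta am]$ with $d^--d^+=\Delta$. Lower each $y_j$ on $B^+$ by $d^+/w(B^+)$, and raise each $y_j$ on $B^-$ by $d^-/w(B^-)$. Both amounts lie in $[c,\theta]$. So the weight changes by $\Delta$, and the $g$-cost falls by at least $cmG$.

Among vectors in $[0,1]^U$ of this new weight, some minimizer of the $g$-cost has at most one fractional coordinate. Round that coordinate in a direction that does not raise the cost. This proves (9).

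*Fine adjustment.* Take $Z\subseteq J'$ of size $\lceil\gamma n\rceil$. Divide $J'\setminus Z$ into at most $M^2$ classes, on each of which $w_j$ varies by at most $b/M$ and $g_j$ by at most $2G/M$. Let $\mathcal F$ take $\lfloor y(C)\rfloor$ workers from each class $C$. Stirling's formula and concavity of $H$ give
$$\ln|\mathcal F|\ge\sum_{J'\setminus Z}H(y_j)-O(\ln n)\ge(h+\varepsilon/4)n.$$
By the choice of $\gamma$ and $M$, all $F\in\mathcal F$ and $Z'\subseteq Z$ satisfy
$$\Big|w(F\cup Z')-\sum_{J'}w_jy_j\Big|\le\frac{cbm}2,\qquad\Big|g(F\cup Z')-\sum_{J'}g_jy_j\Big|\le\frac{cmG}2. \tag{10}$$

Let $x_0$ be the midpoint of the interval from Lemma A.1. By (10), the number $\Delta=x^*-x_0-\sum_Uw_jy_j$ has $|\Delta|\le cbm/2+2\le cbm$. Take $U'$ from (9). Then $x^*-w(U')$ lies in that interval, so it is within $1/|\mathcal F|$ of some $w(F\cup Z')$. By (9) and (10), the set $S=U'\cup F\cup Z'$ satisfies (8). ∎

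### A.2 Regular markets

*Proof of Proposition 3.1.* Part (a) follows from the existence of a density and the law of large numbers. Part (b) follows from Lemma A.2.

For (c), fix continuous positive functions $q_1,\dots,q_d$ that sum to $1$. Independently give each worker $j$ the label $i$ with probability $q_i(w_j)$. Given $w$, a partition $S$ then has probability
$$Q(S)=\prod_i\prod_{j\in S_i}q_i(w_j)\ge e^{-O(n)}.$$
Given the labels, the weights are independent with bounded densities.

Restrict attention to partitions with each $w(S_i)/n$ in a small fixed neighborhood of $\alpha(T_i)$. There the $m_i$ are bounded and have densities $O(n)$, by (1). Writing $\Pi(S)=\prod_{i<d}|m_i-m_d|$, we obtain
$$\mathbb E\sum_SQ(S)\,\Pi(S)^{-(1-1/n)}\le n^{O(1)}.$$
By Markov's inequality, with probability tending to $1$ every term is at most $e^{\sqrt n}$. Hence $\Pi(S)\ge Q(S)e^{-o(n)}$ for all these partitions.

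If $S$ has profiles $\pi$, then $-\frac1n\ln Q(S)\to-\sum_i\int\pi_i\ln q_i\,d\mu$. The infimum of this limit over a countable, uniformly dense family of choices of $q$ is $\mathrm{Ent}(\pi)$.

We have used countably many conditions, each holding with probability tending to $1$. Let $\Omega_n$ impose an initial segment of them whose length grows slowly enough. ∎

*Proof of Lemma 3.3.* Fix a split $(\pi_i)$ of $\rho$ with positive entropies, and a small $t>0$. Choose continuous $q_i\ge0$ that sum to $1$ and approximate $\pi_i/\rho$ closely in $L^1(\rho\mu)$. Put
$$y_{ij}=z_j\big((1-t)q_i(w_j)+tc_i\big),$$
where $c_i$ is chosen so that $w\cdot y_i$ is the ideal load of firm $i$ for the total $w\cdot z$. Then $\sum_ic_i=1$. If the approximation is close enough for the given $t$, then for large $n$ each $c_i$ is close to $\alpha_i/\alpha(T)$, and hence positive.

By concavity, for a close enough approximation and large $n$,
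$$\sum_jH(y_{ij})\ge(1-t)\sum_jz_jH(q_i(w_j))\ge n\big(h(\pi_i\mid\rho)-2t\big).$$
Rounding gives a random set with marginals $y_i$ whose weight is always within $e^{-n(h(\pi_i\mid\rho)-3t)}$ of its mean. Since $|v_i''|=O(1/n)$, the expected loss from this randomness is at most the square of that distance. Now let $t\to0$ and optimize over the split. ∎

### A.3 Margins

*Proof of Lemma 4.7.* An initial segment of a tight chain is tight, so it suffices to treat the last set $S_i$. We may also assume that the market is regular.

Suppose that $S'\ne S_i$ violates one of the inequalities. By (5) and the properties of $\kappa_i$, its weight is within $e^{-nh_i+o(n)}$ of $t_i$. Thus $(S_1,\dots,S_{i-1},S')$ is also tight, with a slightly larger error term. By Lemma 4.6, both $S_i$ and $S'$ have profile $\pi_i^*$.

Generate a random tuple $(S_1,\dots,S_i,S')$ as follows. A worker of weight $x$ joins $S_l$ with probability $\pi_l^*(x)$, for $l<i$. If she remains in $R_i$, she joins each of $S_i$ and $S'$ independently with probability $\pi_i^*(x)/\rho_i(x)$. Put
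$$\Lambda=h_1+\dots+h_{i-1}+2h_i.$$
By (2), every violating tuple is generated with probability $e^{-n\Lambda+o(n)}$, given $w$.

Now condition on the tuple instead. The weights are independent with bounded densities. In a violating tuple, $S'\ne R_i\setminus S_i$, because $\alpha_i<\alpha(K_{i+1})$. Also, $S_i$ and $S'$ are distinct nonempty proper subsets of $R_i$. So the indicators of $S_1,\dots,S_{i-1},R_i,S_i,S'$ are linearly independent, and their weights have bounded joint density.

We bound the volume of violating values.

- The weight $w(R_i)$ has a range of length $O(n)$.
- Given it, tightness successively confines $w(S_{i-1}),\dots,w(S_1)$ to sets of measure $e^{-nh_l+o(n)}$, for $l=i-1,\dots,1$. Here we use that the derivative of $t_l$ in (1) is bounded away from $1$.
- Tightness confines $w(S_i)$ to a set of measure $e^{-nh_i+o(n)}$.
- A violation then confines $w(S')$ to a set of measure $O(n\zeta_i)$.

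So the random tuple is violating, in a regular market, with probability at most $e^{-n(\Lambda+\varepsilon)+o(n)}$. Dividing by the probability of generating each such tuple, the expected number of violations in regular markets is at most $e^{-\varepsilon n+o(n)}$. ∎
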